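# The Approximation Threshold of Channel Gain Control for Minimum-Information Kalman-Bucy Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a bounded channel gain matrix that minimizes a weighted sum of the Kalman-Bucy filtering error and the mutual information for a stable vector Gauss-Markov source. An elementary argument shows that a constant multiple of the identity is within a factor of two of the optimum. We prove that every smaller factor is NP-hard when the dimension is part of the input. This holds for the finite-horizon problem and for the infinite-horizon problem with either time-varying or time-invariant gains, and the gain bound can be a constant depending only on the factor. More generally, a closed-form gain meets any attainable error and information targets up to factors $p$ and $q$ if $1/p+1/q\le1$, whereas the corresponding decision problem is NP-hard if $1/p+1/q>1$. We also prove, with no complexity assumption, that time-invariant gains are not optimal over an infinite horizon. Their worst-case loss, over all dimensions and gain bounds, is exactly a factor of two.

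**Index Terms:** Kalman filters, information theory, computational complexity, optimal control, periodic control.

## I. Introduction

This paper concerns the channel gain control problem of Tanaka, Zinage, Ugrinovskii and Skoglund [1]. A continuous-time Gauss-Markov source is observed through a Gaussian channel whose gain can be adjusted up to a given bound. The designer trades the mean-square error (MSE) of the Kalman-Bucy filter against the mutual information between the source and its estimate.

The scalar problem is solved in [1], [3]. For vector sources, [1] proposes a semidefinite programming (SDP) relaxation, which was exact in all reported experiments, and leaves three questions about this problem open. How can the optimal time-varying gain be found? Is a time-invariant gain optimal over an infinite horizon? Is the relaxation always exact?

There are good reasons to expect a tractable theory. Without the information cost, the largest gain is optimal. Without the gain bound, the time-invariant problem is an SDP [2]. The same holds in discrete time [4], where time-invariant solutions are known to be optimal [5]. Continuous-time sensor scheduling without an information cost also admits a convex relaxation [6]. Non-convex programs do arise in multi-sensor rate allocation [7], [8], and sensor selection for Kalman filtering is NP-hard [9] and has no constant-factor approximation unless P = NP [10]. In those problems, however, the available sensors are prescribed. Here the admissible gains form a ball in operator norm, with no combinatorial structure.

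We show that the information cost and the gain bound together make the problem hard, and we determine its exact worst-case approximation ratio.

Our constructions superpose two kinds of signal. Under a gain $u$, the first has error about $1/u$ and information cost about $1$. The second lies below the noise floor, and has error about $1$ and information cost about $u$. A sensor that cannot separate them is confined to the curve $(1+1/u,\,1+u)$. Since information is concave in the gain, a sensor can nevertheless approach $(1,1)$ by concentrating its exposure to the second signal. Concentrating it in space will require solving a satisfiability problem. Concentrating it in time will require a time-varying gain.

### A. Contribution of this paper

1. We prove that, for every $c<2$, approximating the optimal cost within a factor $c$ is NP-hard for a sufficiently large constant gain bound (Theorem 2 and Corollary 1). The lower bound in the reduction covers all measurable gains. A multiple of the identity achieves the factor $2$ (Proposition 1), so it has the best constant guarantee of any polynomial-time method unless P = NP.
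2. We obtain the same dichotomy for separate targets on the MSE and the information, with boundary $1/p+1/q=1$. In particular, under a gain bound and an exact MSE constraint, the minimum information has no constant-factor approximation unless P = NP.
3. We construct sources for which a periodic on-off gain beats every constant gain matrix by a factor arbitrarily close to $2$, which is the largest possible (Theorem 3). This answers the second question of [1] negatively, and the third as a by-product.

Proposition 1 is a short consequence of Duncan's theorem [11] and an additive-noise comparison in the spirit of [12], [13]. The contribution lies in the two converses. Our reduction starts from the PCP and parallel repetition theorems [15]–[17]. Encoding label consistency by linear equations and decoding short lists of labels are standard ideas, as in [14]. The frequencies form a Sidon set of the type constructed in [18].

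### B. Notation

Random processes are in bold, logarithms are natural, and $[R]=\{1,\dots,R\}$. The uniform average over a finite set is denoted by $\operatorname{avg}$. For a function of frequency, $\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}f(\omega)\,d\omega$. For a positive trace-class operator, $\Phi(\mathcal K)=\log\det(I+\mathcal K)$. The Hilbert-Schmidt norm is $\|\cdot\|_{\rm HS}$.

## II. Problem formulation

### A. System description

The $n$-dimensional source and the channel are

$$
d\mathbf x_t=A\mathbf x_t\,dt+B\,d\mathbf w_t,\qquad d\mathbf y_t=C_t\mathbf x_t\,dt+d\mathbf v_t. \tag{1}
$$

Here $A$ is Hurwitz and $B$ is nonsingular. The standard Wiener processes $\mathbf w,\mathbf v$ and the initial state $\mathbf x_0\sim\mathcal N(0,X_0)$ are independent. We refer to $U_t=C_t^\top C_t$ as the *gain*. It is *admissible* if it is a measurable function of time with $0\preceq U_t\preceq\gamma I$. The error covariance of the Kalman-Bucy filter solves

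$$
\dot X_t=AX_t+X_tA^\top-X_tU_tX_t+BB^\top. \tag{2}
$$

### B. Performance criteria

Define

$$
D_T(U)=\frac1T\int_0^T\operatorname{Tr}X_t\,dt,\qquad J_T(U)=\frac1T\int_0^T\operatorname{Tr}(U_tX_t)\,dt. \tag{3}
$$

The first is the average MSE. The second is twice the mutual information per unit time [1, Theorem 1]. Their upper limits as $T\to\infty$ are $D_\infty$ and $J_\infty$.

### C. Problem setup

Given $\alpha>0$, we consider three problems.

- **(P1)** Minimize $D_T+\alpha J_T$ over admissible gains, for a given $T<\infty$.
- **(P2)** Minimize $\limsup_{T\to\infty}(D_T+\alpha J_T)$ over admissible gains.
- **(P3)** Minimize the same limit over constant admissible gains.

A pair $(D,J)$ of positive numbers is *attainable* in one of these problems if some gain allowed there has $D_T\le D$ and $J_T\le J$, with $T=\infty$ in (P2) and (P3). For $p,q\ge1$, the *$(p,q)$-decision problem* is to distinguish the case in which $(D,J)$ is attainable from the case in which $(pD,qJ)$ is not. In complexity statements, all data are rational.

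## III. Preliminaries

### A. Gaussian channel formulas

A *signal* is a process $\mathbf s_t=\int_0^tg(t-t')\,d\mathbf w_{t'}$ with kernel $g(t)=C_0e^{A_0t}B_0$ and $A_0$ Hurwitz. When it is observed through $d\mathbf y_t=C_t\mathbf s_t\,dt+d\mathbf v_t$, we write $D_T$ for its average causal minimum MSE and $J_T=\frac2TI(\mathbf s_{[0,T]};\mathbf y_{[0,T]})$.

Let $\mathcal G$ be convolution with $g$ on $L^2[0,T]$, and put $\mathcal G_t\varphi=(\mathcal G\varphi)(t)$. Let $\mathcal U_t$ be multiplication by the gain on $[0,t]$ and by zero afterwards. We use the standard Gaussian formulas (see, e.g., [19])

$$
\mathbb E|\mathbf s_t-\hat{\mathbf s}_t|^2=\operatorname{Tr}\,\mathcal G_t(I+\mathcal G^*\mathcal U_t\mathcal G)^{-1}\mathcal G_t^*,\qquad TJ_T=\Phi(\mathcal G^*\mathcal U_T\mathcal G)=\Phi(\mathcal K), \tag{4}
$$

where $\mathcal K$ is the covariance operator of $t\mapsto C_t\mathbf s_t$. In particular, the error is convex and nonincreasing in the gain. The function $\Phi$ is monotone, concave and subadditive, and

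$$
\max\Big\{\operatorname{Tr}\mathcal K-\tfrac12\|\mathcal K\|_{\rm HS}^2,\ \operatorname{Tr}\mathcal K(I+\mathcal K)^{-1}\Big\}\le\Phi(\mathcal K)\le\operatorname{Tr}\mathcal K. \tag{5}
$$

Duncan's theorem [11] states that $TJ_T=\int_0^T\mathbb E|C_t(\mathbf s_t-\hat{\mathbf s}_t)|^2dt$. It holds for every finite-energy input independent of the channel noise.

The Riccati flow is monotone in its initial value. Hence replacing a signal by its stationary version can only increase $D_T$ and $J_T$. For a constant gain, both versions have the same limits $D_\infty,J_\infty$, and the signal started at zero has $D_T\le D_\infty$ and $J_T\le J_\infty$. For a scalar signal with spectral density $S$ and a constant gain $u$, the Yovits-Jackson formula [20] gives

$$
J_\infty=uD_\infty=\langle\log(1+uS)\rangle. \tag{6}
$$

A *line* with envelope $h$ and frequency $\nu$ is the scalar signal with kernel $h(t)[\cos\nu t,\ \sin\nu t]$. Its variance at time $t$ is $\int_0^th^2$. Its spectral density is $\frac12|\hat h(\omega-\nu)|^2+\frac12|\hat h(\omega+\nu)|^2$, where $\hat h$ is the Fourier transform of $h$.

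### B. Isotropic gains

**Lemma 1.** Let $\mathbf s$ be a finite-energy process on $[0,T]$, and let $\tilde{\mathbf s}$ be a function of an observation $\mathbf y$. Let $\mathbf y'$ be an observation of $\mathbf s$ with gain $uI$ and fresh noise. Then

$$
2I(\mathbf s;\mathbf y')\le2I(\mathbf s;\mathbf y)+u\int_0^T\mathbb E|\mathbf s_t-\tilde{\mathbf s}_t|^2dt. \tag{7}
$$

*Proof.* We have $I(\mathbf s;\mathbf y')\le I(\mathbf s;\mathbf y)+I(\mathbf s;\mathbf y'\mid\mathbf y)$. Apply Duncan's theorem conditionally on $\mathbf y$, and bound the minimum error by the error of $\tilde{\mathbf s}$. ∎

**Proposition 1.** The following hold in each of (P1)–(P3).

(i) The cost of the constant gain $\min\{\gamma,1/\alpha\}I$ is at most twice the optimal value.

(ii) If $(D,J)$ is attainable and $1/p+1/q\le1$, then the constant gain $\min\{\gamma,(q-1)J/D\}I$ attains $(pD,qJ)$.

*Proof.* For every admissible $U$ and $u>0$, Duncan's theorem, Lemma 1 and monotonicity give

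$$
J_T(uI)=uD_T(uI)\le uD_T(U)+J_T(U),\qquad D_T(\gamma I)\le D_T(U).
$$

For (i), the cost at $u=1/\alpha$ is $2D_T(uI)\le2(D_T(U)+\alpha J_T(U))$. If $\gamma<1/\alpha$, the cost at $u=\gamma$ is at most $(1+\alpha\gamma)D_T(U)\le 2D_T(U)$.

For (ii), the chosen $u$ has $J_T(uI)\le uD+J\le qJ$. Its error is at most $D$ if $u=\gamma$, and at most $D+J/u=qD/(q-1)\le pD$ otherwise. For infinite horizons, take upper limits in the displayed inequalities. ∎

### C. Realizing a signal as a source

Our signals will be built from chains of first-order filters, so they have realizations in which $B_0$ is square, diagonal and nonnegative. The next lemma converts them to the form (1).

**Lemma 2.** Let $\mathbf s$ be such a signal, of dimension $n_1$. For $0<\delta\le1$, set $X_0=0$ and

$$
\Psi=\begin{bmatrix}\delta I&C_0\\0&\delta I\end{bmatrix},\quad A=\Psi\begin{bmatrix}-I&0\\0&A_0\end{bmatrix}\Psi^{-1},\quad B=\Psi\begin{bmatrix}I&0\\0&B_0+\delta I\end{bmatrix}. \tag{8}
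$$

Then $A$ is Hurwitz and $B$ is nonsingular. For every admissible $U$ and $T\le\infty$, compare the costs (3) with those of $\mathbf s$ under the leading $n_1\times n_1$ block of $U$. They differ by at most $\delta$ times a fixed polynomial in $\gamma$, $n_1$, $\|B_0\|$, $\|C_0\|$ and the $L^1$ and $L^2$ norms of $\|e^{A_0t}\|_{\rm HS}$.

*Proof.* The claims about $A$ and $B$ are immediate. The kernel of $\mathbf x$ is $\Psi\operatorname{diag}(e^{-t}I,\ e^{A_0t}(B_0+\delta I))$. At $\delta=0$ this is the kernel of $(\mathbf s,0)$, whose costs depend only on the leading block of $U$.

Let $G$ bound the $L^1$ and $L^2$ norms of both kernels, and let $\Delta$ bound those of their difference. Both $G$ and $\Delta/\delta$ can be taken polynomial in the listed quantities. For either kernel, $\|\mathcal G\|\le G$, $\|\mathcal G_t\|_{\rm HS}\le G$ and $\|\mathcal G\|_{\rm HS}\le G\sqrt T$. The difference satisfies the same bounds with $\Delta$.

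Thus $\mathcal G^*\mathcal U_t\mathcal G$ changes by at most $2\gamma G\Delta$ in operator norm and $2\gamma G\Delta T$ in trace norm. The maps $\mathcal K\mapsto(I+\mathcal K)^{-1}$ and $\Phi$ are 1-Lipschitz in these respective norms. By (4), $J_T$ changes by at most $2\gamma G\Delta$, and $D_T$ by at most $2G\Delta+2\gamma G^3\Delta$. ∎

### D. A signal with nearly constant information rate

**Lemma 3.** For $0<\varepsilon<1/2$, there are a scalar signal with rational coefficients and a time $\ell$ with the following property. Let $S_0$ be its spectral density, and let $\psi_t(u)$ be its filtering error at time $t$ under the constant gain $u$. For $u\in[\varepsilon,1/\varepsilon]$ and $t\ge\ell$,

$$
\iota(u):=\langle\log(1+uS_0)\rangle\in[1-\varepsilon,1+\varepsilon],\qquad\psi_t(u)\ge\frac{1-2\varepsilon}{u}. \tag{9}
$$

*Proof.* A chain of $k$ identical filters gives $S_0=c^2/(\omega^2+a^2)^k$. For $a=0$, rescaling $\omega$ shows that $\iota(u)$ is proportional to $(c^2u)^{1/(2k)}$. Choose $k$ large and then a rational $c$ so that $|\iota-1|<\varepsilon/2$ on the interval.

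Apply monotone convergence at the two endpoints. Since $\iota$ is increasing, the first claim holds for a small rational $a>0$. By (6), the continuous functions $u\psi_t(u)$ increase to $\iota(u)$ as $t\to\infty$. Dini's theorem gives $\ell$. ∎

We call this the *base signal* and denote its kernel by $g_0$. Let $F_0(\omega)$ be the frequency response of its steady-state Kalman-Bucy filter in additive white noise of intensity $\varepsilon$. This filter is stable and strictly proper, and

$$
\big\langle|1-F_0|^2S_0+\varepsilon|F_0|^2\big\rangle=\varepsilon\,\iota(1/\varepsilon)\le2\varepsilon. \tag{10}
$$

### E. The clause-variable game

In the $l$-fold game on a 3-CNF formula, one player receives $l$ independent uniformly random clauses and returns a satisfying assignment for each. The other receives one uniformly random variable from each of these clauses and returns $l$ truth values. The players cannot communicate, and they win if their answers agree.

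**Theorem 1** ([15], [16]; see [17, Section 2]). There are a constant $\theta\in(0,1/4]$ and a polynomial-time transformation of 3-CNF formulas with the following properties. In the output, each clause has three distinct variables and each variable occurs in five clauses. If the input is satisfiable, so is the output. Otherwise, for every $l$, the $l$-fold game on the output is won with probability at most $10^{-3\theta l}$.

## IV. Approximation threshold: Vector case

The following theorem is the main result of the paper.

**Theorem 2.** For all $\alpha,\varepsilon>0$, there are a constant $\gamma$ and a polynomial-time map from 3-CNF formulas to rational data $(A,B,T)$, with $A$ Hurwitz and $B$ nonsingular, such that the following hold for $X_0=0$.

(i) If the formula is satisfiable, some constant admissible gain has $D_t\le1+\varepsilon$ and $J_t\le1+\varepsilon$ for all $t\in(0,\infty]$.

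(ii) Otherwise, every admissible gain has

$$
D_t+\alpha J_t\ge(1+\sqrt\alpha)^2-\varepsilon,\qquad t=T,2T,3T,\dots
$$

The horizon $T$ and the norms of $A$, $B$ and $B^{-1}$ are polynomially bounded in the size of the formula.

**Corollary 1.** The following hold in each of (P1)–(P3).

(i) For every $c\in[1,2)$, there is a fixed $\gamma$ for which it is NP-hard to approximate the optimal value within a factor $c$, with $\alpha=1$.

(ii) For all $p,q\ge1$ with $1/p+1/q>1$, there is a fixed $\gamma$ for which the $(p,q)$-decision problem is NP-hard.

*Proof.* For $\alpha=1$, the optimal value is at most $2+2\varepsilon$ in one case of Theorem 2 and at least $4-\varepsilon$ in the other. This gives (i).

In (ii) we have $(p-1)(q-1)<1$, so some $\alpha$ satisfies $p+\alpha q<(1+\sqrt\alpha)^2$. Indeed, take $\sqrt\alpha=1/(q-1)$ if $q>1$, and take $\alpha$ large if $q=1$. Apply Theorem 2 with a small rational $\varepsilon$ and $D=J=1+\varepsilon$. ∎

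The rest of this section proves Theorem 2. We take $\varepsilon$ rational and small in terms of $\alpha$. Constants in $O(\cdot)$ depend only on $\alpha$. It suffices to prove both assertions with error $O(\sqrt\varepsilon)$ in place of $\varepsilon$.

### A. Construction of the directions

Apply Theorem 1. Let $l$ be a large even constant, and put

$$
R=10^l,\qquad R'=2^l,\qquad d=15^l,\qquad M=\lceil R^{1-\theta}\rceil.
$$

List the seven satisfying assignments of each clause, entering twice those with exactly one true literal. The list has ten entries, and each variable is true in five of them. An $l$-tuple of clauses therefore has $R$ *labels*.

Let $V$ consist of a left and a right copy of the set of $l$-tuples of clauses. For each $l$-tuple of variables, join every left tuple containing it coordinatewise to every such right tuple. This gives a $d$-regular multigraph with $m=d|V|/2$ edges.

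For an endpoint $v$ of an edge $e$, let $\pi_{e,v}:[R]\to[R']$ read off the values of the variables defining $e$. All its fibers have size $R/R'$. A labeling *satisfies* $e$ if the labels of its endpoints have equal images.

For a satisfiable formula, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $R^{-3\theta}$ of them. To see this, let the first player answer with the left label. Let the second choose a random right tuple containing the received variables and read off its label. They win with probability equal to the satisfied fraction.

For an edge $e$ with endpoints $v,v'$, let $H_e$ be the space of real functions $\varphi$ on $\{v,v'\}\times[R]$ such that

$$
\sum_a\varphi(v,a)=0,\qquad\sum_{\pi_{e,v}(a)=a'}\varphi(v,a)=\sum_{\pi_{e,v'}(a)=a'}\varphi(v',a)\quad\text{for all }a'\in[R'].
$$

Let $\Pi_e$ be the orthogonal projection onto $H_e$. It is a rational matrix.

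We work in $\mathbb R^{n_1}$ with $n_1=m(1+2R)$, which has one block $\mathbb R\times\mathbb R^{2R}$ for each edge. The first coordinate of a block is its *main coordinate*. We write $U_{ee}$ for the diagonal entry of a matrix $U$ at the main coordinate of block $e$.

Let $z_{e,v,a}$ equal $(1,\varepsilon\Pi_e1_{(v,a)})$ in block $e$ and zero elsewhere. An index $k=(v,a,\sigma)$ consists of a vertex, a label, and a sign $\sigma_e=\pm1$ for each edge at $v$. There are $K=|V|R2^d\ge m$ indices. Define

$$
b_k=\frac1{\sqrt d}\sum_{e\ni v}\sigma_ez_{e,v,a}. \tag{11}
$$

These vectors are rational because $l$ is even. The main coordinates of $b_k$ form a unit vector, and $|b_k|^2\le1+\varepsilon^2$.

**Lemma 4.** Suppose that the formula is unsatisfiable and $l$ is large in terms of $\varepsilon$. Then every $U\succeq0$ satisfies

$$
\operatorname{avg}_k\min\{b_k^\top Ub_k,\ M/\varepsilon\}\ge(1-2\varepsilon)\operatorname{avg}_e\min\{U_{ee},\ 1/\varepsilon\}-3\varepsilon. \tag{12}
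$$

*Proof.* We first remove the interactions between blocks. Fix $(v,a)$ and regard $Z=b_k^\top Ub_k$ as a function of uniformly random signs. It has the form $\sigma^\top Q\sigma$ with $Q\succeq0$. Its mean is

$$
\bar Z(v,a)=\operatorname{Tr}Q=\operatorname{avg}_{e\ni v}z_{e,v,a}^\top Uz_{e,v,a},
$$

and $\mathbb EZ^2\le\bar Z^2+2\|Q\|_{\rm HS}^2\le3\bar Z^2$. Choose $\lambda\in[0,1]$ with $\lambda\bar Z=\min\{\bar Z,M\}$. The inequality $\min\{Z,M/\varepsilon\}\ge\lambda Z-\varepsilon\lambda^2Z^2/(4M)$ then gives

$$
\mathbb E\min\{Z,M/\varepsilon\}\ge(1-\varepsilon)\min\{\bar Z,M\}.
$$

Put $\Theta=\operatorname{avg}_{v,a}\min\{\bar Z(v,a),M\}$. It remains to prove

$$
\Theta\ge(1-\varepsilon)\operatorname{avg}_e\min\{U_{ee},1/\varepsilon\}-3\varepsilon,
$$

and we may assume $\Theta\le1/\varepsilon$.

Define the lists $\Lambda_v=\{a:\bar Z(v,a)>M\}$, and let $\Lambda=R^\theta/\varepsilon^3$. Call an edge *good* if both of its lists have size at most $\Lambda$ and their images in $[R']$ are disjoint.

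The average list size is at most $R^\theta/\varepsilon$. By Markov's inequality and regularity, at most a fraction $2\varepsilon^2$ of the edges meet a list longer than $\Lambda$. Now label the vertices independently and uniformly from their lists, using any label for an empty list. An edge with two short lists whose images intersect is satisfied with probability at least $\Lambda^{-2}$. Such edges therefore form a fraction at most $\Lambda^2R^{-3\theta}\le\varepsilon^2$. Hence all but a fraction $3\varepsilon^2$ of the edges are good.

Discarding the listed labels gives

$$
\Theta\ge\operatorname{avg}_e\Theta_e,\qquad\Theta_e:=\operatorname{avg}_{v\in e,\,a}\ z_{e,v,a}^\top Uz_{e,v,a}\,1_{\{a\notin\Lambda_v\}}.
$$

Fix a good edge with $U_{ee}>0$. By the Schur complement, the corresponding diagonal block of $U$ dominates $U_{ee}\xi\xi^\top$ for some $\xi$ with main coordinate $1$. The function $\varphi(v,a)=\xi^\top z_{e,v,a}$ lies in $1+H_e$. Its mean $\bar\varphi(a')$ on the fiber over $a'$ is thus the same at both endpoints, and $\operatorname{avg}\bar\varphi=1$.

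Let $\chi(a')=1/2$ on the images of the two lists and $\chi(a')=1$ elsewhere. Apply Jensen's inequality on each fiber that avoids its list, and then the Cauchy-Schwarz inequality. Since the two images are disjoint,

$$
\frac{\Theta_e}{U_{ee}}\ge\operatorname{avg}(\chi\bar\varphi^2)\ge\frac1{\operatorname{avg}(1/\chi)}\ge\frac1{1+2\Lambda/R'}\ge1-\varepsilon.
$$

The last step holds for large $l$ because $10^\theta<2$. The edges that are not good contribute at most $3\varepsilon$ to $\operatorname{avg}_e\min\{U_{ee},1/\varepsilon\}$. This proves the required bound on $\Theta$. ∎

### B. Construction of the signal

Fix an integer $r>1/\theta$. Let $h_0(t)=\sqrt{c_0}\,t^{r-1}e^{-t}$, where the rational number $c_0$ makes $\int_0^\infty h_0^2=1$. Let $\rho$ be the autocorrelation of $h_0$, so $|\rho|\le1$. Its Fourier transform $f_0$ is a constant multiple of $(1+\omega^2)^{-r}$. Both $f_0$ and the transform $f_0*f_0/(2\pi)$ of $\rho^2$ are $O(1/(1+\omega^2))$.

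Choose an integer $\tau$ with $\int_0^{\varepsilon\tau}h_0^2\ge1-\varepsilon$. Then choose $l$ large enough for Lemma 4 and for (16) below, and so that $c_0\tau M\ge1$. Put

$$
\kappa=\frac{c_0}{\lceil\sqrt{c_0\tau M}/\varepsilon\rceil^2}\in\Big[\frac{\varepsilon^2}{4\tau M},\frac{\varepsilon^2}{\tau M}\Big],\qquad\gamma=\frac{1+2R^2/\varepsilon^2}{\varepsilon}.
$$

All these constants depend only on $\varepsilon$. Finally, for a large integer $c_1=c_1(\varepsilon)$, set

$$
L=c_1K,\qquad N=KL,\qquad\beta=\frac m{N\kappa},\qquad T=\frac\tau\beta. \tag{13}
$$

We require $c_1\ge\gamma^2/\varepsilon$, $\beta\le1$ and $\varepsilon T\ge\ell$. The last two follow for large $c_1$ from $\beta\le1/(c_1\kappa)$. One more lower bound on $c_1$ is imposed in Section IV-C.

Take $N$ independent lines with envelope $\sqrt{m\beta/N}\,h_0(\beta t)$ and frequencies $\nu_i=i+2Ni^2$, $i\in[N]$. Their coefficients are rational by the choice of $\kappa$. Line $i$ has stationary variance $m/N$ and spectral density

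$$
\frac\kappa2f_0\Big(\frac{\omega-\nu_i}\beta\Big)+\frac\kappa2f_0\Big(\frac{\omega+\nu_i}\beta\Big).
$$

Partition $[N]$ into $K$ sets $I_k$ of size $L$, and let $\boldsymbol\eta_k$ be the sum of the lines in $I_k$. Let $\boldsymbol\zeta$ carry further independent copies of the base signal in the $m$ main coordinates, and zero elsewhere. Our signal is

$$
\mathbf s_t=\boldsymbol\zeta_t+\sum_kb_k\boldsymbol\eta_{k,t}. \tag{14}
$$

We need two properties of the frequencies. First, they are distinct integers, and

$$
\sum_{\nu\in\mathbb Z}\frac1{1+((\omega-\nu)/\beta)^2}\le1+\pi\beta=O(1)\qquad\text{for all }\omega. \tag{15}
$$

Second, they form a Sidon set: $\nu_i+\nu_{i'}$ determines $\{i,i'\}$. Indeed, its residue modulo $2N$ determines $i+i'$, and the sum then determines $i^2+i'^2$. Consequently, a nonzero integer has at most four representations as $\pm\nu_i\pm\nu_{i'}$. This will limit the ability of a time-varying gain to alias different lines onto one another.

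### C. Satisfiable formulas

Let $(a_v)$ be a labeling that satisfies every edge. The function $\varphi_e(v,a)=R\,1_{\{a=a_v\}}$ lies in $1+H_e$. Let $\xi_e$ equal $(1,(\varphi_e-1)/\varepsilon)$ in block $e$ and zero elsewhere, and take

$$
U=\varepsilon^{-1}\sum_e\xi_e\xi_e^\top.
$$

The $\xi_e$ are orthogonal and $|\xi_e|^2\le\varepsilon\gamma$, so $U$ is admissible.

For $k=(v,a,\sigma)$, we have $\xi_e^\top b_k=\sigma_eR/\sqrt d$ if $e\ni v$ and $a=a_v$, and $\xi_e^\top b_k=0$ otherwise. Thus $b_k^\top Ub_k=R^2/\varepsilon$ for a fraction $1/R$ of the indices, and it vanishes for the rest.

*1) Information.* Apply subadditivity of $\Phi$ to the independent components of (14), and then use (6). Note that $\langle\log(1+yf_0)\rangle=O(y^{1/(2r)})$ and $N\beta/m=1/\kappa\le4\tau M/\varepsilon^2$. We obtain

$$
\begin{aligned}
\frac{J_t}m&\le\iota(1/\varepsilon)+\frac{2N\beta}{mR}\big\langle\log(1+R^2f_0/\varepsilon)\big\rangle\\
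&\le1+\varepsilon+O\big(\tau\varepsilon^{-3}R^{1/r-\theta}\big)\le1+2\varepsilon.
\end{aligned} \tag{16}
$$

The last inequality holds for large $l$ because $1/r<\theta$.

*2) Error.* For each edge, the channel provides an observation of $\xi_e^\top\mathbf s$ in white noise of intensity $\varepsilon$. This is a base signal plus the interference $\sum_k(\xi_e^\top b_k)\boldsymbol\eta_k$, whose stationary variance is $2\cdot2^d(R^2/d)(m/K)=R$.

Since $\nu_i\ge2N$ and $\beta\le1$, only a fraction $O(1/N)$ of the interference power lies in $[-N,N]$. The function $F_0$ is bounded and vanishes at infinity. For large $c_1$, the interference therefore contributes at most $\varepsilon$ to the output variance of that filter.

By (10), the filter estimates each base signal with steady-state error at most $3\varepsilon$. Using this estimate of $\boldsymbol\zeta$ as an estimate of $\mathbf s$ gives

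$$
\frac{D_t}m\le\frac{D_\infty}m\le\Big(\sqrt{3\varepsilon}+\sqrt{1+\varepsilon^2}\Big)^2=1+O(\sqrt\varepsilon).
$$

### D. Unsatisfiable formulas

Fix any admissible gain on $[0,T]$, and write $D=D_T/m$ and $J=J_T/m$. We may assume $D+\alpha J\le(1+\sqrt\alpha)^2$, so both are $O(1)$. Put

$$
\bar U=\frac1T\int_{\varepsilon T}^TU_t\,dt,\qquad\|\mathbf z\|^2=\frac1{mT}\int_0^T\mathbb E|\mathbf z_t|^2dt.
$$

Let $D_\zeta=\|\boldsymbol\zeta-\hat{\boldsymbol\zeta}\|^2$, where $\hat{\boldsymbol\zeta}$ is the causal conditional mean. The chain rule gives $J=J^{(1)}+J^{(2)}$, where

$$
J^{(1)}=\frac2{mT}I(\boldsymbol\zeta;\mathbf y),\qquad J^{(2)}=\frac2{mT}I\big((\boldsymbol\eta_k)_k;\mathbf y\mid\boldsymbol\zeta\big)
$$

and all paths are taken on $[0,T]$.

*1) Information about the lines.* Let $\mathcal K_k$ be the covariance operator of $t\mapsto C_tb_k\boldsymbol\eta_{k,t}$ on $[\varepsilon T,T]$. Choose $\lambda_k\in[0,1]$ such that

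$$
\lambda_kb_k^\top\bar Ub_k=\mu_k:=\min\{b_k^\top\bar Ub_k,\ M/\varepsilon\},
$$

and put $\mathcal K=\sum_k\lambda_k\mathcal K_k$. Discarding the observations before $\varepsilon T$ and using monotonicity gives $mTJ^{(2)}\ge\Phi(\mathcal K)$.

On $[\varepsilon T,T]$, the variance of $\boldsymbol\eta_k$ is at least $(1-\varepsilon)m/K$. Hence

$$
\operatorname{Tr}\mathcal K\ge(1-\varepsilon)\,mT\operatorname{avg}_k\mu_k.
$$

Replacing the lines by their stationary versions increases $\mathcal K$ in the positive order, and so increases its Hilbert-Schmidt norm. The stationary covariance of $\boldsymbol\eta_k$ is $\Gamma_k(t)=\frac mN\rho(\beta t)\sum_{i\in I_k}\cos\nu_it$. With $u_{kk'}(t)=b_k^\top U_tb_{k'}1_{[\varepsilon T,T]}(t)$, this yields

$$
\|\mathcal K\|_{\rm HS}^2\le\sum_{k,k'}\lambda_k\lambda_{k'}\iint u_{kk'}(t)\,u_{kk'}(t')\,(\Gamma_k\Gamma_{k'})(t-t')\,dt\,dt'.
$$

Expand

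$$
(\Gamma_k\Gamma_{k'})(t)=\frac{m^2}{4N^2}\rho(\beta t)^2\sum_{\nu\in\mathbb Z}n_{kk'}(\nu)e^{\mathrm j\nu t}.
$$

Here $n_{kk'}(0)=2L\,1_{\{k=k'\}}$. By the Sidon property, $0\le n_{kk'}(\nu)\le4$ for $\nu\ne0$.

Since $u_{kk}\ge0$ and $\rho^2\le1$, the terms with $\nu=0$ contribute at most

$$
\frac{m^2T^2}{2N}\operatorname{avg}_k\mu_k^2=mT\,\frac{\tau\kappa}2\operatorname{avg}_k\mu_k^2\le mT\,\frac\varepsilon2\operatorname{avg}_k\mu_k.
$$

By (15), the rest of each kernel has Fourier transform bounded by $O(m^2/(N^2\beta))=O(m\kappa/N)$. Also $|u_{kk'}|\le2\gamma$. By Plancherel's theorem, the total contribution of these terms is $O(mTK^2\gamma^2\kappa/N)=O(\varepsilon mT)$.

It follows from (5) that $J^{(2)}\ge(1-2\varepsilon)\operatorname{avg}_k\mu_k-O(\varepsilon)$. Applying Lemma 4 to $\bar U$ gives

$$
J^{(2)}\ge(1-4\varepsilon)\operatorname{avg}_e\min\{\bar U_{ee},1/\varepsilon\}-O(\varepsilon). \tag{17}
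$$

*2) Error caused by the lines.* Let $\boldsymbol\eta$ and $\hat{\mathbf s}^0$ be the projections of $\sum_kb_k\boldsymbol\eta_k$ and $\hat{\mathbf s}$ onto the main coordinates. Then $\|\boldsymbol\eta\|^2\ge(1-\varepsilon)^2$. By (15), the spectral density of $\boldsymbol\eta$ has norm $O(\kappa)=O(\varepsilon^2)$. Its convolution operator therefore satisfies $\|\mathcal G_\eta\|^2=O(\varepsilon^2)$.

Let $\tilde{\boldsymbol\eta}$ be the conditional mean of $\boldsymbol\eta$ given the entire paths of $\boldsymbol\zeta$ and $\mathbf y$. Let $\mathcal Q$ be the operator $\mathcal G^*\mathcal U_T\mathcal G$ of (4) for the signal $\sum_kb_k\boldsymbol\eta_k$. Gaussian conditioning and (5) give

$$
mT\|\tilde{\boldsymbol\eta}\|^2=\operatorname{Tr}\,\mathcal G_\eta\mathcal Q(I+\mathcal Q)^{-1}\mathcal G_\eta^*\le O(\varepsilon^2)\,\Phi(\mathcal Q)=O(\varepsilon^2)\,mTJ^{(2)}.
$$

So $\|\tilde{\boldsymbol\eta}\|=O(\varepsilon)$. By orthogonality,

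$$
D\ge\|\boldsymbol\zeta+\boldsymbol\eta-\hat{\mathbf s}^0\|^2=\|\boldsymbol\eta-\tilde{\boldsymbol\eta}\|^2+\|\boldsymbol\zeta+\tilde{\boldsymbol\eta}-\hat{\mathbf s}^0\|^2.
$$

The last norm is at least $\sqrt{D_\zeta}-O(\varepsilon)$, because $\hat{\mathbf s}^0$ is a causal function of $\mathbf y$. Consequently $D_\zeta=O(1)$ and

$$
D\ge1+D_\zeta-O(\varepsilon). \tag{18}
$$

*3) Information about the base signals.* Apply Lemma 1 to $\boldsymbol\zeta$ with $u=\varepsilon$. By Duncan's theorem, (9) and $\ell\le\varepsilon T$,

$$
J^{(1)}\ge\frac\varepsilon T\int_0^T\psi_t(\varepsilon)\,dt-\varepsilon D_\zeta\ge1-O(\varepsilon). \tag{19}
$$

*4) Error of the base signals.* Write $D_\zeta=\operatorname{avg}_eD_e$, where $D_e$ is the average filtering error of the base signal in block $e$. At time $t\ge\ell$, reveal all other independent components of (14), together with the noise driving this base signal up to time $t-\ell$. The remaining error is that of a fresh base signal at time $\ell$ under the scalar gain $t'\mapsto(U_{t-\ell+t'})_{ee}$.

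Average over $t\in[\varepsilon T+\ell,T]$. This interval has length $\vartheta T$ with $1-2\varepsilon\le\vartheta\le1$. For each $t'\in[0,\ell]$, the averaged gain is at most

$$
u_e:=\max\{\bar U_{ee}/\vartheta,\ \varepsilon\}.
$$

The error is convex and nonincreasing in the gain, so $D_e\ge\vartheta\psi_\ell(u_e)$. We claim that

$$
D_e+\alpha\min\{\bar U_{ee},1/\varepsilon\}\ge2\sqrt\alpha-O(\varepsilon). \tag{20}
$$

If $u_e>1/\varepsilon$, the second term alone is at least $\alpha\vartheta/\varepsilon\ge2\sqrt\alpha$. Otherwise, (9) bounds the left side below by $(1-4\varepsilon)(1/u_e+\alpha u_e)-\alpha\varepsilon$, which proves (20).

Combining (17)–(20) yields

$$
D+\alpha J\ge1+\alpha+2\sqrt\alpha-O(\varepsilon).
$$

### E. Completion of the proof of Theorem 2

Each line is realized by a chain of $r$ two-dimensional filters with poles $-\beta\pm\mathrm j\nu_i$. For fixed $\varepsilon$, the number $N$ is polynomial in the size of the formula. The realization of (14) is rational and computable in polynomial time, and all the quantities in Lemma 2 are polynomially bounded. An inverse-polynomial $\delta$ therefore gives a source (1) whose costs are within $\varepsilon$ of those of $\mathbf s$. By (8), the norms of $A$, $B$ and $B^{-1}$ are polynomially bounded.

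Replace $(A,B,T)$ by $(A/m,B/m,mT)$. If $X_t$ solves the old equation (2) with gain $U_t$, then $X_{t/m}/m$ solves the new one with gain $U_{t/m}$. This divides both costs by $m$ and preserves $\gamma$.

Sections IV-C and IV-D now give (i), and give (ii) at $t=T$. Resetting $X_t$ to zero at each multiple of $T$ can only decrease both integrands in (3). The lower bound therefore holds on every successive interval of length $T$, which proves (ii). ∎

**Remark 1.** The hardness also applies to algorithms that output a gain without reporting its cost. Unsatisfiability was used in Section IV-D only through (12) for $\bar U$. For a rational constant gain, or an explicitly listed piecewise constant gain on $[0,T]$, this inequality can be checked in polynomial time. Any such gain that beats the bound in Theorem 2(ii) at $t=T$ violates it, and so certifies satisfiability.

## V. Time-invariant solutions

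We now compare (P2) with (P3). The results of this section use no complexity assumption.

**Theorem 3.** For all $\alpha,\varepsilon>0$, there are a Hurwitz matrix $A$, a nonsingular matrix $B$ and a bound $\gamma$ such that the following hold for $X_0=0$.

(i) A periodic gain that alternates between $\gamma I$ and $0$ has $D_\infty\le1+\varepsilon$ and $J_\infty\le1+\varepsilon$.

(ii) Every constant admissible gain has $D_\infty+\alpha J_\infty\ge(1+\sqrt\alpha)^2-\varepsilon$.

Proposition 1 and the choices of $\alpha$ in the proof of Corollary 1 give the following consequence.

**Corollary 2.** The supremum, over all instances, of the ratio of the optimal value of (P3) to that of (P2) equals $2$. For $p,q\ge1$, attainability of $(D,J)$ in (P2) implies attainability of $(pD,qJ)$ in (P3) for all instances if and only if $1/p+1/q\le1$.

### A. Proof of Theorem 3

By Lemma 2 with $n_1=1$, it suffices to construct a scalar signal with these properties. As before, we take $\varepsilon$ small and allow errors $O(\sqrt\varepsilon)$.

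Let $\mathbf s=\boldsymbol\zeta+\boldsymbol\eta$, with independent summands. The signal $\boldsymbol\eta$ has kernel $\sqrt{2\beta}e^{-\beta t}$, where now $\beta=\varepsilon^{-2}$. The signal $\boldsymbol\zeta$ is a sum of $L$ independent lines with envelope $g_0(t/(2L))/(\sqrt2L)$ and frequencies $\Omega,2\Omega,\dots,L\Omega$. The spectral densities are

$$
S_\eta(\omega)=\frac{2\beta}{\omega^2+\beta^2},\qquad S_\zeta(\omega)=\sum_{0<|i|\le L}S_0\big(2L(\omega-i\Omega)\big).
$$

Choose a period $T_0\ge1$ with $\log(1+T_0/\varepsilon)\le\varepsilon T_0$, and put $\gamma=T_0/\varepsilon^5$. Let $u_t=\gamma$ during the first $\Delta=\varepsilon^4$ time units of each period, and $u_t=0$ otherwise. The mean of this gain is $1/\varepsilon$. We will choose $L$ large and then $\Omega$ large.

*1) Constant gains.* In (6), restrict the integral to the disjoint intervals $|\omega-i\Omega|<\Omega/2$ with $|i|\le L$. On each, keep only the spectral term centered there. The resulting lower bound is continuous in $u$. As $\Omega\to\infty$, it increases to

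$$
\iota(u)+\sqrt{\beta^2+2\beta u}-\beta\ge\iota(u)+u-\frac{u^2}{2\beta}.
$$

On $[\varepsilon,1/\varepsilon]$, this is at least $(1-\varepsilon)(1+u)$. For large $\Omega$, Dini's theorem gives $J_\infty(u)\ge(1-2\varepsilon)(1+u)$ throughout that interval. Hence

$$
D_\infty+\alpha J_\infty\ge(1-2\varepsilon)(1+u)(1/u+\alpha)\ge(1-2\varepsilon)(1+\sqrt\alpha)^2.
$$

By monotonicity, $D_\infty\ge(1-2\varepsilon)/\varepsilon$ for $u<\varepsilon$, and $J_\infty\ge(1-2\varepsilon)/\varepsilon$ for $u>1/\varepsilon$. This proves (ii).

*2) Information under the periodic gain.* For upper bounds, we may take both signals stationary. By subadditivity, it is enough to bound their information costs when each is observed alone. Information is also subadditive over disjoint observation intervals, since the outputs on them are conditionally independent given the input.

During a pulse starting at $t_0$, the value $\boldsymbol\eta_{t_0+t}$ is $e^{-\beta t}\boldsymbol\eta_{t_0}$ plus an independent process of variance at most $2\beta t$. By subadditivity and (5), twice the information from that pulse is at most

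$$
\log(1+\gamma\Delta)+\gamma\beta\Delta^2\le2\varepsilon T_0.
$$

Thus $\boldsymbol\eta$ contributes at most $2\varepsilon$ to $J_\infty$.

Let $\Phi_T(u)$ be twice the information about $\boldsymbol\zeta$ obtained on $[0,T]$ under the gain $u$. This function is concave in the gain. Stationarity and subadditivity give

$$
\Phi_T(u)\le\Phi_T(u_{\cdot+t'})+\Phi_{T_0}(u),\qquad0\le t'\le T_0.
$$

Averaging over $t'$ and using concavity yields $\Phi_T(u)\le\Phi_T(1/\varepsilon)+\Phi_{T_0}(u)$. So $\boldsymbol\zeta$ contributes at most

$$
\langle\log(1+S_\zeta/\varepsilon)\rangle\le\iota(1/\varepsilon)\le1+\varepsilon.
$$

Altogether, $J_\infty\le1+3\varepsilon$.

*3) Error under the periodic gain.* Expand $\varepsilon u_t=\sum_k\chi_ke^{2\pi\mathrm jkt/T_0}$. Here $\chi_0=1$ and $\sum_k|\chi_k|^2<\infty$, and the coefficients do not depend on $L$ or $\Omega$. Feed

$$
\varepsilon\sqrt{u_t}\,d\mathbf y_t=\varepsilon u_t(\boldsymbol\zeta_t+\boldsymbol\eta_t)\,dt+\varepsilon\sqrt{u_t}\,d\mathbf v_t
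$$

to the real, causal, stable filter with frequency response

$$
F(\omega)=\sum_{0<|i|\le L}F_0\big(2L(\omega-i\Omega)\big).
$$

Distinct harmonics are orthogonal on averaging over a period. The long-run average error of the output, as an estimate of $\boldsymbol\zeta$, is therefore

$$
\begin{aligned}
\big\langle|1-F|^2S_\zeta+\varepsilon|F|^2\big\rangle&+\sum_{k\ne0}|\chi_k|^2\big\langle|F|^2S_\zeta(\cdot-2\pi k/T_0)\big\rangle\\
&+\sum_k|\chi_k|^2\big\langle|F|^2S_\eta(\cdot-2\pi k/T_0)\big\rangle.
\end{aligned} \tag{21}
$$

Let $\Omega\to\infty$ with $L$ fixed. The function $F$ remains uniformly bounded, and its summands become orthogonal in $L^2$. Pointwise, $F(\omega)\to0$ and $F(\omega+i\Omega)\to F_0(2L\omega)$ for $0<|i|\le L$. By dominated convergence, (21) tends to

$$
\big\langle|1-F_0|^2S_0+\varepsilon|F_0|^2\big\rangle+\sum_{k\ne0}|\chi_k|^2\big\langle|F_0|^2S_0(\cdot-4\pi Lk/T_0)\big\rangle.
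$$

The first term is at most $2\varepsilon$ by (10). The second tends to zero as $L\to\infty$, because $|F_0|^2*S_0$ vanishes at infinity.

Choose $L$ and then $\Omega$ so that (21) is at most $4\varepsilon$ and part 1) applies. The variance of $\boldsymbol\eta$ is $1$, so using the same output to estimate $\mathbf s$ gives $D_\infty\le(1+2\sqrt\varepsilon)^2$. This proves (i). ∎

### B. Consequence for the SDP relaxation

The relaxation in [1] minimizes $\operatorname{Tr}X+\alpha\operatorname{Tr}(B^\top YB)+2\alpha\operatorname{Tr}A$ subject to

$$
AX+XA^\top+BB^\top\succeq0,\qquad YA+A^\top Y+YBB^\top Y\preceq\gamma I,\qquad\begin{bmatrix}X&I\\I&Y\end{bmatrix}\succeq0.
$$

For any admissible gain, $X_t$ lies between the solutions of (2) for the gains $\gamma I$ and $0$. Hence $X_t$ and $Y_t=X_t^{-1}$ are bounded on $[1,\infty)$. Average their differential equations over time, using convexity of $Y\mapsto YBB^\top Y$. This shows that every limit point of the time averages of $(X_t,Y_t)$ is feasible. The identity

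$$
\frac d{dt}\log\det X_t=2\operatorname{Tr}A+\operatorname{Tr}(B^\top Y_tB)-\operatorname{Tr}(U_tX_t)
$$

shows that its objective value is at most the long-run cost of the gain. The relaxation is thus a lower bound for (P2). By Theorem 3, it is not always exact for (P3).

## VI. Future work

We have shown that, over all dimensions and gain bounds, the curve $1/p+1/q=1$ marks both the onset of NP-hardness and the worst-case loss from time invariance. Several questions remain.

1. Our values of $\gamma$ grow as the threshold is approached. We have not determined the approximation threshold, or the worst loss from time invariance, for a prescribed value of $\alpha\gamma$.
2. Our sources are high-dimensional and have state components of very different amplitudes. Small or well-conditioned systems may behave better. Structural conditions that explain the experiments in [1] would be useful.
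3. The channel in (1) is memoryless. It is natural to ask whether the hardness persists when the gain matrix is replaced by a causal filter with bounded $H^\infty$ norm.
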